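# HIDDEN VARIANCES IN LEXICOGRAPHIC GENERALIZED LINEAR BANDITS: WHAT THE OTHER OBJECTIVES REVEAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When reward variances are hidden, existing variance-aware regret bounds for generalized linear bandits depend on their arithmetic mean. When they are revealed and the arm set is fixed, the relevant quantity is their harmonic mean, which can be polynomially smaller. We determine what is attainable when the variances are hidden but each reward has $m$ objectives with independent, bounded and non-degenerate noise. For every distribution $\pi$ of the $m$ noise levels, above a floor that vanishes with the horizon $T$, the minimax regret of the first objective on $d$-dimensional fixed arm sets is $\widetilde\Theta(d\sqrt{\mathcal V(\pi)T})$. The effective variance $\mathcal V(\pi)$ is explicit. It is the arithmetic mean for one objective and, up to logarithms, the harmonic mean for five objectives with a common noise level. One algorithm attains this rate without knowing $\pi$, and it also controls all lower-priority objectives. For changing arm sets, we bound the regret on every subset of rounds simultaneously and identify the smallest variance that can be charged to a round. If noise increases as priority decreases, the standard deviation charged to an objective is the geometric mean of those of the next four objectives.

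## 1 INTRODUCTION

In a stochastic bandit problem, a learner repeatedly chooses an arm and sees a noisy reward for that arm only (Lattimore & Szepesvári, 2020). The noise level often changes from round to round, and variance-aware algorithms aim to profit from the quiet rounds.

Many applications return several rewards at once and rank them by importance. Lexicographic bandits model this situation (Hüyük & Tekin, 2021; Xue et al., 2024). For lexicographic generalized linear bandits (LGLB), Anonymous (2027) obtains regret $\widetilde O(d\sqrt{V_T}+d)$ on the first objective without knowing the variances, where $V_T$ is the total variance. This matches the linear bandit bound of Zhao et al. (2023). Appendix A reviews further work.

Total variance gives almost no credit for quiet rounds: silencing half of the rounds may only halve $V_T$. Zhao et al. (2026) overcome this on fixed arm sets and obtain a harmonic-mean dependence, but their learner is told each variance. A multi-objective learner is not told, yet it sees $m-1$ other noisy numbers in every round. Existing LGLB algorithms estimate each objective from its own coordinate and discard this evidence. We therefore ask:

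*How much of the benefit of knowing the variances can be recovered from the other objectives?*

**Table 1:** Bounds for the first objective, omitting link constants. Our upper bounds use Assumption 4, which the earlier results do not need.

| Result | Bound | Arm sets | Variances |
|---|---|---|---|
| Zhao et al. (2023); Anonymous (2027) | $\widetilde O(d\sqrt{V_T}+d)$ | changing | hidden |
| Zhao et al. (2026) | harmonic-mean simple regret | fixed | revealed |
| Theorem 2 | $\widetilde O\big(d\sqrt{\sum_{t\in S}v_t}+d^2\big)$ on every $S\subseteq[T]$ | changing | hidden |
| Corollary 1 | $\widetilde O(d\sqrt{\mathcal V(\pi)T})$ | fixed | hidden |
| Theorem 4 | $\widetilde\Omega(d\sqrt{\mathcal V(\pi)T})$ | fixed | hidden |

We answer the question up to logarithmic factors.

- **The minimax rate for each variance distribution.** We define an effective variance $\mathcal V(\pi)$ and prove matching upper and lower bounds. For example, let $d=1$ and let a hidden fair coin set all noise levels to $1$ or to $T^{-1/4}$ in each round. Total-variance bounds give $T^{1/2}$. The true rate is $T^{1/2}$ with one objective, $T^{3/8}$ with two, and $T^{1/4}$ with three or more.
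- **A guarantee on every subset of rounds.** For adversarial arm sets, the regret on any set of rounds depends only on charges $v_t$ attached to those rounds. The set may be chosen in hindsight, and the charges cannot be lowered.
- **The value of the variance ordering.** Anonymous (2027) assumes $\sigma_t^1\le\dots\le\sigma_t^m$ only to simplify a bound. We show that this ordering carries information: the optimal charge for objective $i$ becomes $(\sigma_t^{i+1}\sigma_t^{i+2}\sigma_t^{i+3}\sigma_t^{i+4})^{1/2}$.
- **No side information.** Our algorithms know neither the variances nor any relation among them. The noise may be skewed, and its shape may change over time.

## 2 PROBLEM SETTING

**Notation.** Superscripts index objectives, $[N]=\{1,\dots,N\}$, and $\ell=1+\log_2T$. We treat $m$ and the constant $M$ below as fixed. The symbols $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide factors depending on them and powers of logarithms. The power of $\log T$ is $O(m)$.

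In round $t$, the environment chooses a finite arm set $\mathcal A_t\subset\mathbb R^d$ and a hidden *profile* $\boldsymbol\sigma_t\in[1/T,1]^m$ of noise levels. Both may depend on the past. The learner sees $\mathcal A_t$, then chooses $\boldsymbol x_t\in\mathcal A_t$ and observes
$$y_t^i=f^i_{\boldsymbol\theta_*^i}(\boldsymbol x_t)+\epsilon_t^i,\qquad\text{where } f^i_{\boldsymbol\theta}(\boldsymbol x)=\mu^i(\boldsymbol x^\top\boldsymbol\theta),\quad i\in[m].$$
We write $\mathrm E_t$ and $\mathrm P_t$ for conditioning on the past, $\mathcal A_t$, $\boldsymbol\sigma_t$ and $\boldsymbol x_t$.

Let $\boldsymbol x_t^*\in\mathcal A_t$ have the lexicographically largest mean vector. The gap of an arm is $g_t^i(\boldsymbol x)=f^i_{\boldsymbol\theta_*^i}(\boldsymbol x_t^*)-f^i_{\boldsymbol\theta_*^i}(\boldsymbol x)$. For $S\subseteq[T]$, define
$$R^i(S)=\sum_{t\in S}|g_t^i(\boldsymbol x_t)|,\qquad R^i(T)=R^i([T]).$$
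This dominates the usual signed regret. In our lower bounds all gaps are nonnegative, so the two notions agree there.

The first three assumptions are those of Anonymous (2027), with rewards rescaled.

**Assumption 1** *All arms satisfy $\|\boldsymbol x\|_2\le1$, and $\|\boldsymbol\theta_*^i\|_2\le B$.*

**Assumption 2** *On $[-B,B]$, the known links satisfy $0<\kappa\le\dot\mu^i\le L$ and $|\mu^i|\le1/2$. The noise satisfies $|\epsilon_t^i|\le1$, $\mathrm E_t\epsilon_t^i=0$ and $\mathrm E_t(\epsilon_t^i)^2\le(\sigma_t^i)^2$.*

**Assumption 3** *For a known $\lambda\ge0$, all $i\ge2$ and all $\boldsymbol x\in\mathcal A_t$, we have $-g_t^i(\boldsymbol x)\le\lambda\max_{j<i}g_t^j(\boldsymbol x)$.*

Put $\rho=L/\kappa$ and $\Lambda_i=1+\lambda+\dots+\lambda^{i-1}$. Assumption 2 implies $2\kappa B\le1$.

**Assumption 4** *Under $\mathrm P_t$, the variables $\epsilon_t^1,\dots,\epsilon_t^m$ are independent, and $\mathrm P_t(|\epsilon_t^j|\le z\sigma_t^j)\le Mz$ for all $j$ and all $z>0$.*

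The second condition holds whenever $\epsilon^j_t/\sigma^j_t$ has density at most $M/2$. The learner need not know $M$. We take $M\ge1$ to be a power of two and assume $T\ge\max\{32,M\}$. Unlike Anonymous (2027), we fix the profile before the arm is chosen, although the noise law may still depend on the arm.

**Definition 1 (Confusion Kernel)** *For positive vectors $\boldsymbol b,\boldsymbol s$, let*
$$K^i(\boldsymbol b,\boldsymbol s)=\prod_{j\ne i}\min\left\{\frac{b^j}{s^j},\ \Big(\frac{s^j}{b^j}\Big)^2\right\}.$$
*Let $\mathcal B^i$ be the set of vectors $(b^j)_{j\ne i}$ whose entries are powers of two in $[1/T,1]$. A profile $\boldsymbol s$ lies in **cell** $\boldsymbol b\in\mathcal B^i$ if $b^j/2<s^j\le b^j$ for all $j\ne i$.*

There are at most $\ell^{m-1}$ cells. Up to a constant, $K^i(\boldsymbol b,\boldsymbol s)$ bounds the probability that a round with profile $\boldsymbol s$ shows noise of size about $\boldsymbol b$ in the other objectives. Loud noise can look quiet by chance, which gives the first ratio. Quiet noise can look loud through its tails, which gives the second.

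**Definition 2 (Effective Variance and Envelope)** *For a distribution $\pi$ of profiles and a set $\mathcal P$ of profiles, let*
$$\mathcal V^i(\pi)=\min_{\boldsymbol b\in\mathcal B^i}\frac{\mathrm E_{\boldsymbol s\sim\pi}[(s^i)^2K^i(\boldsymbol b,\boldsymbol s)]}{\big(\mathrm E_{\boldsymbol s\sim\pi}K^i(\boldsymbol b,\boldsymbol s)\big)^2},\qquad v^i(\boldsymbol s)=\sup_{\boldsymbol r\in\mathcal P}\,(r^i)^2\sqrt{K^i(\boldsymbol s,\boldsymbol r)}.$$

**Proposition 1**

*(a) If $\pi$ is supported on $\mathcal P$, then*
$$\frac1{\mathrm E_\pi(s^i)^{-2}}\le\mathcal V^i(\pi)\le\widetilde O\left(\min\Big\{\mathrm E_\pi(s^i)^2,\ \frac1{\mathrm E_\pi[1/v^i(\boldsymbol s)]}\Big\}\right).$$

*(b) If $\mathcal P=\{\boldsymbol s:s^1\le\dots\le s^m\}$, then $v^i(\boldsymbol s)=\sqrt{s^{i+1}s^{i+2}s^{i+3}s^{i+4}}$ on $\mathcal P$, with $s^j=1$ for $j>m$.*

*(c) If $\mathcal P$ consists of the profiles $s\mathbf 1$, then $v^i(s\mathbf 1)=s^{\min\{2,(m-1)/2\}}$.*

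*(d) If $\pi$ is uniform on $\{s\mathbf 1,\mathbf 1\}$, then $\mathcal V^i(\pi)=\Theta(s^{\min\{2,m-1\}})$.*

For $m=1$ the kernel equals one, so $\mathcal V^1$ is the arithmetic mean. By (a) and (c), five objectives with a common level give the harmonic mean for every $\pi$.

## 3 ALGORITHMS

We first treat changing arm sets with an algorithm that takes time exponential in $d$. We then use its one-dimensional version to obtain a polynomial-time algorithm for fixed arm sets. If a set maintained by either algorithm becomes empty, play is arbitrary from then on.

### 3.1 CHANGING ARM SETS: SCREEN-LGLB

**Structural Overview.** To test a candidate parameter for objective $i$, Screen-LGLB bets against it, but only in rounds where the residuals of the other objectives fall in prescribed windows. By independence, the bet is fair for the true parameter whatever the windows are, even if they are wrongly centered. We can therefore try all centers and all windows, and no variance is ever estimated.

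**Model Update.** Let $\omega=T^{-3}$, and let $\mathcal D$ be the set of powers of two in $[\omega,4]$. Let $\Theta$ be an $(\omega/L)$-net of the ball of radius $B$, with $|\Theta|\le(1+\rho T^3)^d$. A *test* for objective $i$ consists of:

- a rival $\boldsymbol\theta'\in\Theta$;
- for each $j\neq i$, a center $\boldsymbol\vartheta^j\in\Theta$ and a window $Q^j$, which is a closed interval with endpoints in $\mathcal D$;
- numbers $\nu,\eta\in\mathcal D$ with $\eta\le1/8$.

For a candidate $\boldsymbol\theta\in\Theta$, put $\Delta_\tau=f^i_{\boldsymbol\theta'}(\boldsymbol x_\tau)-f^i_{\boldsymbol\theta}(\boldsymbol x_\tau)$. Let $A_\tau$ be the indicator that $|y_\tau^j-f^j_{\boldsymbol\vartheta^j}(\boldsymbol x_\tau)|\in Q^j$ for all $j\ne i$. The *capital* of the test is
$$\mathcal E_t=\prod_{\tau\le t}(1+X_\tau),\qquad X_\tau=\eta A_\tau\frac{\Delta_\tau}{\nu+|\Delta_\tau|}\big(y^i_\tau-f^i_{\boldsymbol\theta}(\boldsymbol x_\tau)\big).\tag{1}$$
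Set $\gamma=\ln(3m|\Theta|^{m+1}|\mathcal D|^{2m}/\delta)=\widetilde O(d)$. The confidence set $\mathcal C^i_{t+1}$ contains the candidates against which no test has reached capital $e^\gamma$ by round $t$. The interval of an arm is
$$I_t^i(\boldsymbol x)=\Big[\min_{\boldsymbol\theta\in\mathcal C_t^i}f^i_{\boldsymbol\theta}(\boldsymbol x)-\omega,\ \max_{\boldsymbol\theta\in\mathcal C_t^i}f^i_{\boldsymbol\theta}(\boldsymbol x)+\omega\Big].\tag{2}$$

**Arm Elimination.** Given intervals $[l^j(\boldsymbol x),u^j(\boldsymbol x)]$ on a set $\mathcal X$, call $\boldsymbol x\in\mathcal X$ *plausible* if, for all $\boldsymbol x'\in\mathcal X$ and $i\in[m]$,
$$l^i(\boldsymbol x')-u^i(\boldsymbol x)\le\lambda\max_{j<i}\big(u^j(\boldsymbol x)-l^j(\boldsymbol x')\big),\tag{3}$$
where the right side is zero for $i=1$. This is a stage-free variant of the elimination rule of Anonymous (2027).

> **Algorithm 1** Screen-LGLB
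>
> Start with $\mathcal C_1^i=\Theta$ for all $i$. In each round $t$:
> 1. Find the plausible arms of $\mathcal A_t$ using the intervals (2).
> 2. Draw $J_t$ uniformly from $[m]$, and play a plausible arm with the longest interval in objective $J_t$.
> 3. Update the capitals (1) and the confidence sets.

Let $\bar{\boldsymbol\theta}^i$ be a point of $\Theta$ nearest to $\boldsymbol\theta_*^i$, and write $\phi(z,\nu)=z^2/(\nu+|z|)$.

**Theorem 1** *There is a constant $C_0=C_0(m,M)\ge 1$ such that, for any rule of choosing arms, the following holds with probability at least $1-\delta$. For all $i$ and $t$, we have $\bar{\boldsymbol\theta}^i\in\mathcal C^i_{t+1}$. Moreover, for all $\boldsymbol\theta\in\mathcal C_{t+1}^i$, $\boldsymbol b\in\mathcal B^i$ and $\nu\in\mathcal D$, the errors $\Delta_\tau=f^i_{\bar{\boldsymbol\theta}^i}(\boldsymbol x_\tau)-f^i_{\boldsymbol\theta}(\boldsymbol x_\tau)$ satisfy*
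$$\sum_{\tau\le t:\ \boldsymbol\sigma_\tau\text{ in cell }\boldsymbol b}\phi(\Delta_\tau,\nu)\le C_0\big(\sqrt{\gamma Z}+\gamma\big),\qquad Z=\sum_{\tau\le t}\frac{K^i(\boldsymbol b,\boldsymbol\sigma_\tau)(\sigma_\tau^i)^2\Delta_\tau^2}{(\nu+|\Delta_\tau|)^2}.\tag{4}$$

Thus a round interferes with a cell only in proportion to the kernel. This leads to the following regret bound.

**Theorem 2** *Let $\mathcal P$ be any deterministic set that contains all profiles almost surely, and put $v_t^j=v^j(\boldsymbol\sigma_t)$. With probability at least $1-2\delta$, Screen-LGLB satisfies, simultaneously for all $i\in[m]$ and all $S\subseteq[T]$,*
$$R^i(S)\le\widetilde O\left(\Lambda_i\Big(\rho d\max_{j\le i}\sqrt{\sum_{t\in S}v_t^j}+\rho^2d^2\Big)\right).$$

**Remark 1** The algorithm does not know $\mathcal P$. For a profile sequence fixed in advance, one may take $\mathcal P=\{\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_T\}$. Under the variance ordering, Proposition 1(b) gives the leading term
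$$\Lambda_i\rho d\Big(\sum_{t\in S}\sqrt{\sigma_t^{i+1}\sigma_t^{i+2}\sigma_t^{i+3}\sigma_t^{i+4}}\Big)^{1/2}.$$
With five objectives at a common level, every set of rounds pays only for its own variance, however loud the remaining rounds are. Since $v_t^i$ can exceed $(\sigma_t^i)^2$, Theorem 2 does not always improve on the total-variance bound at $S=[T]$.

### 3.2 FIXED ARM SETS: SPANNER-LGLB

Now let $\mathcal A_t=\mathcal A$ for all $t$. Every finite set $\mathcal X\subset\mathbb R^d$ contains a *spanner*: at most $3d$ arms of which every $\boldsymbol x\in\mathcal X$ is a linear combination with coefficient vector of Euclidean norm at most one. A spanner can be found in polynomial time (Bhaskara et al., 2023, Theorem 3.6).

Spanner-LGLB plays only spanner arms. For each such arm $\boldsymbol c$, it runs the construction (1)–(2) on the rounds in which $\boldsymbol c$ is played, with $d=1$, feature $1$, identity links and $B=1/2$. This gives intervals $I^j(\boldsymbol c)$ for the means of $\boldsymbol c$. At most $n_*=3d(m\ell+1)$ arms ever enter a spanner, and each copy uses confidence parameter $\delta/n_*$.

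> **Algorithm 2** Spanner-LGLB
>
> Set $\mathcal X=\mathcal A$ and let $C$ be a spanner of $\mathcal X$. For each $j$, set $e^j=1$ and give every arm the *working interval* $[-1/2,1/2]$. In each round $t$:
> 1. While some $j$ has $e^j\ge1/T$ and $|I^j(\boldsymbol c)|\le e^j$ for all $\boldsymbol c\in C$:
>    - Find $\boldsymbol\theta$ with $\|\boldsymbol\theta\|_2\le B$ and $f^j_{\boldsymbol\theta}(\boldsymbol c)\in I^j(\boldsymbol c)$ for all $\boldsymbol c\in C$.
>    - Set the $j$-th working interval of each $\boldsymbol x\in\mathcal X$ to $f^j_{\boldsymbol\theta}(\boldsymbol x)\pm\rho\sqrt{3d}\,e^j$.
>    - Keep in $\mathcal X$ only the arms plausible for the working intervals, recompute $C$, and halve $e^j$.
> 2. Draw $J_t$ uniformly from $[m]$. Play an arm $\boldsymbol c\in C$ with the longest $I^{J_t}(\boldsymbol c)$, and update its intervals.

The algorithm solves at most $m\ell$ convex feasibility problems and otherwise uses $\mathrm{poly}(|\mathcal A|,d,T^m)$ operations.

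**Theorem 3** *For $\boldsymbol b\in\mathcal B^j$, let*
$$N_t^j(\boldsymbol b)=\sum_{\tau\le t}K^j(\boldsymbol b,\boldsymbol\sigma_\tau),\qquad V_t^j(\boldsymbol b)=\sum_{\tau\le t}(\sigma_\tau^j)^2K^j(\boldsymbol b,\boldsymbol\sigma_\tau).$$
*With probability at least $1-2\delta$, Spanner-LGLB satisfies, for all $i$ and $t$,*
$$|g_t^i(\boldsymbol x_t)|\le\widetilde O\left(\Lambda_i\rho\,\max_{j\le i}\min_{\boldsymbol b\in\mathcal B^j}\frac{d\sqrt{V_t^j(\boldsymbol b)}+d^{3/2}}{N_t^j(\boldsymbol b)}\right).$$

**Remark 2** Choose $\boldsymbol b$ to be the most populated cell and sum over $t$. This gives
$$R^i(T)\le\widetilde O\Big(\Lambda_i\rho\Big(d\max_{j\le i}\sqrt{\textstyle\sum_t(\sigma_t^j)^2}+d^{3/2}\Big)\Big).$$
So the leading term is never worse than that of Anonymous (2027), up to the hidden factors. Other choices of $\boldsymbol b$ can make it polynomially smaller.

**Corollary 1** *Let the profiles be i.i.d. from $\pi$, with $s^j\ge(d^2/T)^{1/4}$ almost surely for all $j\le i$. With $\delta=1/T$, Spanner-LGLB satisfies*
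$$\mathrm E R^i(T)\le\widetilde O\Big(\Lambda_i\rho d\sqrt{T\max_{j\le i}\mathcal V^j(\pi)}\Big).$$

## 4 LOWER BOUNDS

All instances in this section have a fixed arm set, identity links, $B=1/2$, $\lambda=0$ and $M=32$. The learner may know $\pi$.

**Theorem 4** *Fix $i\in[m]$ and any $\pi$ with $s^i\ge(d^2/T)^{1/4}$ almost surely. For every algorithm, there is an instance satisfying Assumptions 1–4, with profiles i.i.d. from $\pi$, on which*
$$\mathrm ER^i(T)\ge\frac{d\sqrt{\mathcal V^i(\pi)T}}{32(4\ell)^{m-1}}.$$

Together with Corollary 1, this shows that the minimax regret of the first objective is $\widetilde\Theta(d\sqrt{\mathcal V^1(\pi)T})$ for each such $\pi$ and bounded $\rho$. For $m=1$, the arithmetic mean is therefore unavoidable even on a fixed arm set.

The charges in Theorem 2 are also optimal, profile by profile.

**Corollary 2** *Fix $i$, a set $\mathcal P$, and $\boldsymbol s\in\mathcal P$ with $s^i\ge(d^2/T)^{1/4}$. For every algorithm, there is an instance with profiles in $\mathcal P$ on which $S=\{t:\boldsymbol\sigma_t=\boldsymbol s\}$ satisfies*
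$$\mathrm ER^i(S)\ge\widetilde\Omega\Big(d\sqrt{\mathrm E|S|\,v^i(\boldsymbol s)}\Big)\qquad\text{and}\qquad\mathrm E|S|\,v^i(\boldsymbol s)\ge d^2/4.$$

The second inequality shows that the additive term of Theorem 2 does not dominate on these instances. Finally, independence cannot be weakened to zero correlation.

**Proposition 2** *In Theorem 4, let $\pi$ be supported on profiles $s\mathbf 1$, and require the noise coordinates only to be uncorrelated rather than independent. Then the lower bound becomes $d\sqrt{T\,\mathrm E_\pi s^2}/32$, for every $m$.*

## 5 CONCLUSION AND FUTURE WORK

A single kernel describes what the other objectives reveal about a hidden variance. Up to logarithms, it determines the minimax regret for each variance distribution on fixed arm sets, and the optimal per-round charge on changing arm sets.

Several questions remain open. The power of the logarithm grows with $m$. Our additive terms $d^2$ and $d^{3/2}$ exceed the $d$ of total-variance bounds, and we have no polynomial-time algorithm for changing arm sets. Our lower bounds do not cover levels below $(d^2/T)^{1/4}$, nor the dependence on $\rho$ and $\lambda$.

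## A RELATED WORK

**Variance-aware Bandits.** Zhang et al. (2021), Kim et al. (2022) and Zhao et al. (2023) prove total-variance bounds with hidden variances. He & Gu (2025) show that this dependence is necessary for the total regret under adversarial arm sets, which is why Theorem 2 concerns subsets of rounds. Zhao et al. (2026) observe the variances, and Kim et al. (2026) assume known dispersion parameters.

**Multi-objective Bandits.** Assumption 3 and the factor $\Lambda_i$ come from Xue et al. (2024). Xue et al. (2026) study how preferences and vector feedback affect the cost of identification. The gain studied here comes from the noise of the other objectives, and it persists even when their means are the same for all arms.

**Estimation with Hidden Variances.** Chierichetti et al. (2014) observe that extra coordinates help in Gaussian mean estimation. Liang & Yuan (2020) give one-dimensional lower bounds, and Compton & Schramm (2026) study regression. The closest work is Compton & Valiant (2024), who nearly attain known-variance rates for spherical Gaussians in two dimensions. The idea of filtering on one coordinate while testing another is theirs. We allow arbitrary joint behavior of the levels, asymmetric noise and adaptive features. Weights estimated from a few replicates were studied by Carroll & Cline (1988). The quantity $J$ in Appendix F has the form of the efficiency bound of Chamberlain (1987).

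**Borrowed Techniques.** Our confidence sets combine betting (Waudby-Smith & Ramdas, 2024) with clipped tests over a net (Zhang et al., 2021). Lemma 5 adapts an argument of Russo & Van Roy (2013). Extrapolation from a small set of arms follows Hazan & Karnin (2016) and Lattimore et al. (2020). Lemma 6 is the standard hypercube argument (Lattimore & Szepesvári, 2020, Chapter 24).

## B PROOF OF PROPOSITION 1

We omit the objective index on $K$, $v$ and $f$ when it is fixed.

**Lemma 1** *For all positive vectors $\boldsymbol b,\boldsymbol s,\boldsymbol r$,*
$$K(\boldsymbol b,\boldsymbol s)\le1,\qquad K(\boldsymbol b,\boldsymbol r)\ge K(\boldsymbol b,\boldsymbol s)K(\boldsymbol s,\boldsymbol r),\qquad v(\boldsymbol b)\ge\sqrt{K(\boldsymbol b,\boldsymbol s)}\,v(\boldsymbol s).$$
*If $\boldsymbol s\in\mathcal P$, then $(s^i)^2\le v(\boldsymbol s)\le1$. If $\boldsymbol s$ lies in cell $\boldsymbol b$, then $K(\boldsymbol b,\boldsymbol s)\ge4^{-m}$, $K(\boldsymbol s,\boldsymbol b)\ge2^{-m}$ and $v(\boldsymbol s)\ge2^{-m}v(\boldsymbol b)$.*

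**Proof.** The function $k(z)=\min\{z,z^{-2}\}$ satisfies $k\le k(1)=1$ and $k(zz')\ge k(z)k(z')$. This gives the first two inequalities, and taking the supremum over $\boldsymbol r\in\mathcal P$ gives the third. Choosing $\boldsymbol r=\boldsymbol s$ gives $v(\boldsymbol s)\ge(s^i)^2$. The claims about cells follow from $k\ge1/4$ on $[1,2]$ and $k\ge1/2$ on $[1/2,1]$. □

**Proof of Proposition 1.** (a) By Cauchy–Schwarz and $K\le1$, we have $(\mathrm EK)^2\le\mathrm E[(s^i)^2K]\,\mathrm E(s^i)^{-2}$. This is the lower bound.

For the most probable cell, $\mathrm EK\ge4^{-m}\ell^{1-m}$, and the numerator is at most $\mathrm E(s^i)^2$. This gives the first upper bound.

For the second, let $P=\mathrm E[1/v(\boldsymbol s)]$, and choose a cell $\boldsymbol b$ that contributes at least $\ell^{1-m}P$ to this expectation. By Lemma 1, this cell has probability at least $2^{-m}\ell^{1-m}v(\boldsymbol b)P$. Hence $\mathrm EK\ge8^{-m}\ell^{1-m}v(\boldsymbol b)P$. Lemma 1 also gives $(s^i)^2K(\boldsymbol b,\boldsymbol s)\le v(\boldsymbol b)^2/v(\boldsymbol s)$, so the numerator is at most $v(\boldsymbol b)^2P$. The ratio is therefore $\widetilde O(1/P)$.

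(b) For ordered $\boldsymbol r$, extended by ones, we have $(r^i)^2\le\prod_{j=i+1}^{i+4}\sqrt{r^j}$ and $K(\boldsymbol s,\boldsymbol r)\le\prod_{j=i+1}^{i+4}s^j/r^j$. This proves the upper bound. It is attained by $r^j=s^j$ for $j<i$ and $r^j=\max\{s^j,s^{i+4}\}$ for $j\ge i$.

(c) Levels $r\le s$ contribute at most $s^2$. Levels $r\in[s,1]$ contribute $s^{(m-1)/2}r^{(5-m)/2}$, which is largest at an endpoint.

(d) The cell of $s\mathbf 1$ gives the upper bound. For any $\boldsymbol b$, the numerator is at least $s^2\mathrm EK$. Since $K(\boldsymbol b,\mathbf 1)\ge s^{m-1}K(\boldsymbol b,s\mathbf 1)$, it is also at least $K(\boldsymbol b,\mathbf 1)/2\ge s^{m-1}\mathrm EK/2$. The denominator is at most $\mathrm EK$. □

## C PROOF OF THEOREM 1

We use Ville's inequality: a nonnegative supermartingale started at one ever reaches $c$ with probability at most $1/c$.

**Lemma 2** *Fix $\boldsymbol b\in\mathcal B^i$. Use the centers $\bar{\boldsymbol\theta}^j$ and the windows $Q^j=[b^j/(16M),4b^j]$, and put $p_\tau=\mathrm E_\tau A_\tau$. Then $p_\tau\le C_1K(\boldsymbol b,\boldsymbol\sigma_\tau)$, where $C_1=(32M)^{2(m-1)}$. If $\boldsymbol\sigma_\tau$ lies in cell $\boldsymbol b$, then $p_\tau\ge2^{1-m}$.*

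**Proof.** The endpoints belong to $\mathcal D$ because $T\ge\max\{32,M\}$. Fix $j\neq i$ and drop the indices. The residual differs from $\epsilon$ by at most $\omega\le b/(32M)$. Landing in the window therefore requires $b/(32M)\le|\epsilon|\le5b$. By Assumption 4 and Chebyshev's inequality, this has probability at most
$$\min\{5Mb/\sigma,\ (32M\sigma/b)^2\}\le(32M)^2k(b/\sigma).$$
Conversely, $b/(8M)<|\epsilon|\le2b$ suffices for landing in the window. When $b/2<\sigma\le b$, each of these two inequalities fails with probability at most $1/4$. Multiplying over $j\ne i$ proves both claims. □

**Proof of Theorem 1.** Every test has $|X_\tau|\le2\eta\le1/4$. Under $\mathrm P_\tau$, the indicator $A_\tau$ is independent of $\epsilon_\tau^i$.

For the candidate $\bar{\boldsymbol\theta}^i$, it follows that $\mathrm E_\tau X_\tau\le\omega$ in every test. Since $(1+\omega)^T\le2$, each test rejects this candidate with probability at most $2e^{-\gamma}$.

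For any candidate and test, let $G_t=\sum_{\tau\le t}(\mathrm E_\tau X_\tau-2\mathrm E_\tau X_\tau^2)$. Since $(1+X)^{-1}\le1-X+2X^2$ for $|X|\le 1/2$, the process $e^{G_t}/\mathcal E_t$ is a nonnegative supermartingale. Except with probability $e^{-\gamma}$, we thus have $G_t\le\ln\mathcal E_t+\gamma$ for all $t$.

Each objective has at most $|\Theta|^{m+1}|\mathcal D|^{2m}$ candidate–test pairs. By a union bound, with probability at least $1-\delta$ no $\bar{\boldsymbol\theta}^i$ is rejected, and every $\boldsymbol\theta\in\mathcal C_{t+1}^i$ has $G_t\le2\gamma$ in every test.

On this event, take the rival $\bar{\boldsymbol\theta}^i$ and the centers and windows of Lemma 2. Put $h_\tau=\Delta_\tau/(\nu+|\Delta_\tau|)$ and $\phi_\tau=h_\tau\Delta_\tau=\phi(\Delta_\tau,\nu)\le1$. The last factor of $X_\tau$ equals $\epsilon_\tau^i+\Delta_\tau+\xi_\tau$, where $\xi_\tau$ is constant under $\mathrm P_\tau$ and $|\xi_\tau|\le\omega$. Therefore
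$$\mathrm E_\tau X_\tau\ge\eta p_\tau\phi_\tau-\eta\omega,\qquad\mathrm E_\tau X_\tau^2\le\eta^2p_\tau\big(h_\tau^2(\sigma_\tau^i)^2+2\phi_\tau+2\omega^2\big).$$
Using $\eta\le1/8$ and the upper bound in Lemma 2, we obtain
$$2\gamma\ge G_t\ge\frac\eta2\sum_{\tau\le t}p_\tau\phi_\tau-2\eta^2C_1Z-1.$$
By the lower bound in Lemma 2, the left side of (4) is at most $2^m(3\gamma/\eta+2\eta C_1Z)$.

This holds for all admissible $\eta$ at once. Choose the largest power of two not exceeding $\min\{1/8,\sqrt{\gamma/Z}\}$. It belongs to $\mathcal D$ because $Z\le T$. This gives (4) with $C_0=48\cdot2^mC_1$. □

## D PROOF OF THEOREM 2

**Lemma 3** *Suppose that $\boldsymbol x_t^*\in\mathcal X\subseteq\mathcal A_t$ and that all intervals on $\mathcal X$ contain the true means. Then $\boldsymbol x_t^*$ is plausible. If the $j$-th intervals of all plausible arms have length at most $W^j$, then every plausible $\boldsymbol x$ satisfies $|g_t^i(\boldsymbol x)|\le4\Lambda_i\max_{j\le i}W^j$.*

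**Proof.** For $\boldsymbol x=\boldsymbol x_t^*$, the left side of (3) is at most $-g_t^i(\boldsymbol x')$, and each difference on the right is at least $g_t^j(\boldsymbol x')$. So (3) follows from $g_t^1\ge0$ and Assumption 3.

For a plausible $\boldsymbol x$, write $g^j=g_t^j(\boldsymbol x)$ and $a_j=|g^j|+2W^j$. Taking $\boldsymbol x'=\boldsymbol x_t^*$ in (3) gives $g^i\le2W^i+\lambda\max_{j<i}a_j$, where an empty maximum is zero. Assumption 3 and $g^1\ge0$ give $-g^i\le\lambda\max_{j<i}a_j$. Hence $a_i\le4W^i+\lambda\max_{j<i}a_j$, and the claim follows by induction. □

**Lemma 4** *Fix $j$, and let $Y_\tau\in[0,1]$ be determined before $J_\tau$ is drawn. With probability at least $1-\delta'$, for all $t$,*
$$\sum_{\tau\le t}Y_\tau\le2m\Big(\sum_{\tau\le t:\,J_\tau=j}Y_\tau+\ln(1/\delta')\Big).$$

**Proof.** Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{\tau\le t}Y_\tau\big(\frac1{2m}-\mathbb 1\{J_\tau=j\}\big)$ is a supermartingale. Apply Ville's inequality. □

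**Lemma 5** *Let $\bar{\boldsymbol\theta},\boldsymbol\theta_1,\dots,\boldsymbol\theta_T$ have norm at most $B$, and put $\Delta_{t,\tau}=f_{\bar{\boldsymbol\theta}}(\boldsymbol x_\tau)-f_{\boldsymbol\theta_t}(\boldsymbol x_\tau)$. Let $v_\tau\in[T^{-2},1]$ and $\beta\ge1$. If $\sum_{\tau<t}\phi(\Delta_{t,\tau},v_\tau)\le\beta$ for every $t$, then*
$$\sum_{t\le T}\phi(\Delta_{t,t},v_t)=O(\rho^2d\beta\ell^3).$$

**Proof.** Rounds with $|\Delta_{t,t}|\le1/T$ contribute at most one in total. Split the other rounds into $O(\ell^2)$ groups on which $\varepsilon<|\Delta_{t,t}|\le2\varepsilon$ and $\nu/2<v_t\le\nu$, for powers of two $\varepsilon\ge1/(2T)$ and $\nu$. Fix a group and put $\phi_0=\phi(\varepsilon,\nu)\le1$. Each of its rounds contributes at most $8\phi_0$.

We place the rounds of the group, in order, into $\lfloor\beta/\phi_0\rfloor+1$ bins. Consider round $t$. Every earlier round $\tau$ of the group satisfies
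$$\phi(\Delta_{t,\tau},v_\tau)\ge\frac{\min\{\Delta_{t,\tau}^2,\varepsilon^2\}}{\nu+\varepsilon}.$$
So a bin with $\sum_{\tau}\Delta_{t,\tau}^2>\varepsilon^2$ uses at least $\phi_0$ of the budget $\beta$. Some bin therefore has $\sum_\tau\Delta_{t,\tau}^2\le\varepsilon^2$, and we put $t$ there.

Let $\mathbf A=\varepsilon^2\mathbf I+\sum_\tau\boldsymbol x_\tau\boldsymbol x_\tau^\top$, summed over the earlier members of this bin. Since $2\kappa B\le1$, we have $\kappa^2\|\boldsymbol\theta_t-\bar{\boldsymbol\theta}\|_{\mathbf A}^2\le2\varepsilon^2$. Since $|\Delta_{t,t}|>\varepsilon$, Cauchy–Schwarz gives $\|\boldsymbol x_t\|_{\mathbf A^{-1}}^2>1/(2\rho^2)$.

Each insertion thus multiplies $\det\mathbf A$ by at least $1+1/(2\rho^2)$, while the determinant can grow by a factor of at most $(1+4T^3)^d$ in total. A bin therefore holds $O(\rho^2d\ell)$ rounds, and the group contributes $O(\rho^2d\beta\ell)$. □

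**Proof of Theorem 2.** We work on the event of Theorem 1, on which all intervals (2) contain the true means.

Fix an objective $j$, a round $t$ and $\boldsymbol\theta\in\mathcal C_{t+1}^j$. Let $F=\sum_{\tau\le t}\phi(\Delta_\tau,v_\tau^j)$, and choose a cell $\boldsymbol b$ whose rounds contribute at least $\ell^{1-m}F$. Let $\nu$ be the least power of two that is at least $\max\{v^j(\boldsymbol b),T^{-2}\}$.

In this cell, Lemma 1 gives $\nu\le2^{m+1}v_\tau^j$. So the left side of (4) is at least $2^{-m-1}\ell^{1-m}F$.

For every round, whether in the cell or not, Lemma 1 gives
$$\nu+|\Delta_\tau|\ge\sqrt{K(\boldsymbol b,\boldsymbol\sigma_\tau)}\,\big(v_\tau^j+|\Delta_\tau|\big),\qquad(\sigma_\tau^j)^2\le v_\tau^j.$$
Hence $Z\le F$: a loud round interferes by no more than the information it supplies itself. With $H=2^{m+1}\ell^{m-1}C_0$, inequality (4) becomes $F\le H(\sqrt{\gamma F}+\gamma)$. It follows that
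$$F\le4H^2\gamma=\widetilde O(d).\tag{5}$$

Let $W_t^j+2\omega$ be the largest length of a $j$-th interval among the plausible arms, so that $W_t^j\in[0,1]$. If $J_t=j$, some $\boldsymbol\theta_t\in\mathcal C_t^j$ has $|\Delta_{t,t}|\ge W_t^j/2$. In the other rounds, set $\boldsymbol\theta_t=\bar{\boldsymbol\theta}^j$. By (5), Lemma 5 and $\phi(2z,\nu)\le4\phi(z,\nu)$,
$$\sum_{t:\,J_t=j}\phi(W_t^j,v_t^j)=\widetilde O(\rho^2d^2).$$
The quantities $\phi(W_t^j,v_t^j)$ are determined before $J_t$ is drawn. Lemma 4 with $\delta'=\delta/m$ therefore gives $\sum_{t\le T}\phi(W_t^j,v_t^j)\le D$ for all $j$, where $D=\widetilde O(\rho^2d^2)$.

For any $S$, Cauchy–Schwarz now yields $(\sum_{t\in S}W_t^j)^2\le D\sum_{t\in S}(v_t^j+W_t^j)$. Thus
$$\sum_{t\in S}W_t^j\le\sqrt{D\sum_{t\in S}v_t^j}+D.$$
Lemma 3 gives $R^i(S)\le4\Lambda_i\sum_{j\le i}\sum_{t\in S}(W_t^j+2\omega)$, which completes the proof. □

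## E PROOF OF THEOREM 3 AND COROLLARY 1

**Proof of Theorem 3.** Apply Theorem 1 to each one-dimensional copy, conditionally on the history at its creation. Rounds in which another arm is played contribute $X_\tau=0$ and are omitted from (4). All copies succeed with probability at least $1-\delta$, and their value of $\gamma$ is $\widetilde O(1)$.

*From accuracy to gaps.* The true parameter is feasible in Step 1. Any feasible $\boldsymbol\theta$ has $|\boldsymbol c^\top(\boldsymbol\theta-\boldsymbol\theta_*^j)|\le e^j/\kappa$ on the spanner. Hence its prediction error on $\mathcal X$ is at most $\rho\sqrt{3d}\,e^j$, and the working intervals are valid. After halving, their lengths are at most $4\rho\sqrt{3d}\,e^j$. By Lemma 3, the optimal arm is never removed and
$$|g_t^i(\boldsymbol x_t)|\le16\Lambda_i\rho\sqrt{3d}\,\max_{j\le i}e^j_t,\tag{6}$$
where $e_t^j$ is the value of $e^j$ when $\boldsymbol x_t$ is chosen.

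*Accuracy from one cell.* Fix $j$ and $t$, and write $e=e_t^j$. If $e<1/T$, the required bound on $e$ follows from $N_t^j\le T$. So assume $e\ge1/T$.

Fix a cell $\boldsymbol b'$ and an arm $\boldsymbol c$. Let $V_{\boldsymbol c}$ be the part of $V_t^j(\boldsymbol b')$ coming from the plays of $\boldsymbol c$. Let $n_{\boldsymbol c}$ count the rounds $\tau\le t$ in this cell with $J_\tau=j$ and $\boldsymbol x_\tau=\boldsymbol c$, and suppose $n_{\boldsymbol c}\ge1$.

In the last of these rounds, the while loop had ended and $\boldsymbol c$ had the longest interval. So $|I^j(\boldsymbol c)|>e$, and some surviving candidate had constant error $|\Delta|\ge e/2-\omega$. Apply (4) just before that round, with the smallest $\nu\in\mathcal D$. Then $Z\le V_{\boldsymbol c}$ and $\phi(\Delta,\nu)\ge|\Delta|-2\omega$. This gives
$$n_{\boldsymbol c}\,e\le\widetilde O\big(\sqrt{V_{\boldsymbol c}}+1\big).$$

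Sum over the at most $n_*=\widetilde O(d)$ arms and use Cauchy–Schwarz. Then apply Lemma 4 to the indicator of the cell, with a union bound over objectives and cells that costs probability $\delta$. If $n(\boldsymbol b')$ is the number of rounds $\tau\le t$ in the cell, we obtain
$$n(\boldsymbol b')\,e\le\widetilde O\Big(\sqrt{dV_t^j(\boldsymbol b')}+d\Big).\tag{7}$$

*From cells to the kernel.* Given $\boldsymbol b$, choose a cell $\boldsymbol b'$ that contributes at least a fraction $\ell^{1-m}$ of $N_t^j(\boldsymbol b)$. Put $K_0=K(\boldsymbol b,\boldsymbol b')\le1$. By Lemma 1, the rounds in cell $\boldsymbol b'$ have $K(\boldsymbol b,\boldsymbol\sigma_\tau)\le2^mK_0$, and all rounds have $K(\boldsymbol b,\boldsymbol\sigma_\tau)\ge K_0K(\boldsymbol b',\boldsymbol\sigma_\tau)$. Therefore
$$n(\boldsymbol b')\ge\frac{N_t^j(\boldsymbol b)}{2^m\ell^{m-1}K_0},\qquad V_t^j(\boldsymbol b')\le\frac{V_t^j(\boldsymbol b)}{K_0}.$$
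Substituting into (7) gives $e\le\widetilde O\big((\sqrt{dV_t^j(\boldsymbol b)}+d)/N_t^j(\boldsymbol b)\big)$. Together with (6), this proves the theorem. □

**Proof of Corollary 1.** Fix $j\le i$, and let $\boldsymbol b$ attain $\mathcal V=\mathcal V^j(\pi)$. Put $q=\mathrm E_\pi K^j(\boldsymbol b,\boldsymbol s)$, so that $\mathrm EV_t^j(\boldsymbol b)=tq^2\mathcal V$. By a Chernoff bound, with probability at least $1-1/T$ we have $N_t^j(\boldsymbol b)\ge tq/2$ for all $t\ge16q^{-1}\ln T$.

Bound the earlier gaps by one. For the later rounds, sum Theorem 3 and use Jensen's inequality. Objective $j$ then contributes at most
$$\widetilde O\big(\Lambda_i\rho(d\sqrt{\mathcal VT}+d^{3/2}/q)\big)$$
to the expected regret, and the failure events contribute $O(m)$. The floor on $s^j$ gives $\mathcal V\ge d/(q\sqrt T)$, so $d^{3/2}/q\le\mathcal V\sqrt{dT}$. This is absorbed by the first term, because $\mathcal V=\widetilde O(1)$ by Proposition 1(a). □

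## F PROOFS OF THE LOWER BOUNDS

**Lemma 6** *For $|z|\le d/(16\sqrt T)$, let $P_z$ be a law of the reward vector with mean $z$ in objective $i$ and mean zero in the others. Suppose that $\mathrm{KL}(P_z,P_{z'})\le32J(z-z')^2$ for some $J\ge1$. Let $\mathcal A=\{\pm d^{-1/2}\}^d$, and let arm $\boldsymbol x$ return a fresh draw from $P_{\boldsymbol x^\top\boldsymbol\theta}$. Then every algorithm has $\mathrm ER^i(T)\ge d\sqrt{T/J}/32$ for some $\boldsymbol\theta$ with $\|\boldsymbol\theta\|_2\le d/(16\sqrt T)$.*

**Proof.** Let $a=d/(16\sqrt{JT})$, and draw $\boldsymbol\theta$ uniformly from $\{\pm a/\sqrt d\}^d$. Flipping one sign changes each mean by $2a/d$. By the chain rule, the divergence between the two laws of the history is at most $32JT(2a/d)^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Each coordinate of $\boldsymbol x_t$ therefore has the wrong sign with probability at least $1/4$, and each wrong sign costs $2a/d$. The average regret is at least $Ta/2$. □

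**Proof of Theorem 4.** Let $U_h$ be the uniform density on $[-h,h]$. Given a profile $\boldsymbol s$, we draw the coordinates independently as follows.

*Objective $i$.* With $\sigma=s^i$, use the density
$$F_{\sigma,z}(y)=(1-\sigma^2)U_{\sigma/2}(y)+\big(\sigma^2+4z\operatorname{sgn}y\big)U_{1/2}(y).$$
The floor on $s^i$ gives $4|z|\le\sigma^2/2$, so this is a density. Its mean is $z$, its second moment is at most $\sigma^2/6$, and it is bounded by $3/(2\sigma)$. The noise $y-z$ is bounded by one.

*Objectives $j\ne i$.* With $\sigma=s^j$, draw a label $b$ among the at most $\ell$ powers of two in $[1/T,1]$. Let $b_\sigma$ be the one in $[\sigma,2\sigma)$. Give each $b\ne b_\sigma$ probability $k(b/\sigma)/\ell$, and give the remaining mass to $b_\sigma$. Every label then has probability between $k(b/\sigma)/\ell$ and $4k(b/\sigma)$.

Given $b$, draw the reward uniformly from $\{y:b/8<|y|\le b/4\}$. This reward has mean zero. Since $k(b/\sigma)b^2\le\sigma^2$, its second moment is at most $5\sigma^2/16$. Since $k(b/\sigma)\le b/\sigma$, its density is at most $16/\sigma$.

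Assumptions 1–4 thus hold with $M=32$, $\lambda=0$ and $\boldsymbol\theta_*^j=\mathbf 0$ for $j\ne i$.

*Divergence.* The positions within the shells carry no information, so we may regard the observation as $(y^i,\boldsymbol b)$. The conditional probability $w(\boldsymbol b\mid\boldsymbol s)$ of the label vector satisfies
$$\ell^{1-m}K(\boldsymbol b,\boldsymbol s)\le w(\boldsymbol b\mid\boldsymbol s)\le4^{m-1}K(\boldsymbol b,\boldsymbol s).\tag{8}$$
Let $P_z$ be the law of the observation after averaging over $\boldsymbol s\sim\pi$. Then
$$P_z(y,\boldsymbol b)-P_{z'}(y,\boldsymbol b)=4(z-z')\operatorname{sgn}(y)\,U_{1/2}(y)\,\mathrm E_\pi w(\boldsymbol b\mid\boldsymbol s),$$
$$P_{z'}(y,\boldsymbol b)\ge\tfrac12U_{1/2}(y)\,\mathrm E_\pi[(s^i)^2w(\boldsymbol b\mid\boldsymbol s)].$$
It follows that $\mathrm{KL}(P_z,P_{z'})\le\chi^2(P_z,P_{z'})\le32J(z-z')^2$, where
$$J=\sum_{\boldsymbol b\in\mathcal B^i}\frac{(\mathrm E_\pi w(\boldsymbol b\mid\boldsymbol s))^2}{\mathrm E_\pi[(s^i)^2w(\boldsymbol b\mid\boldsymbol s)]}.$$
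Since $s^i\le1$, we have $J\ge1$. By (8), each of the at most $\ell^{m-1}$ terms is at most $(16\ell)^{m-1}/\mathcal V^i(\pi)$. Hence $J\le(4\ell)^{2(m-1)}/\mathcal V^i(\pi)$, and Lemma 6 completes the proof. □

**Proof of Corollary 2.** Choose $\boldsymbol r\in\mathcal P$ with $(r^i)^2q\ge v(\boldsymbol s)/2$, where $q=\sqrt{K(\boldsymbol s,\boldsymbol r)}$. We may assume $r^i\ge s^i$, since otherwise $\boldsymbol r=\boldsymbol s$ is a better choice. Let $\pi$ put mass $q/2$ on $\boldsymbol s$ and the rest on $\boldsymbol r$.

For every $\boldsymbol b$, Lemma 1 gives $qK(\boldsymbol b,\boldsymbol s)\le\sqrt{K(\boldsymbol b,\boldsymbol r)}$. Hence $\mathrm E_\pi K\le\frac32\sqrt{K(\boldsymbol b,\boldsymbol r)}$. The numerator in Definition 2 is at least $(r^i)^2K(\boldsymbol b,\boldsymbol r)/2$. Therefore $\mathcal V^i(\pi)\ge2(r^i)^2/9$.

Put $p=\pi(\{\boldsymbol s\})\ge q/2$, so that $\mathrm E|S|=pT$ and $p(r^i)^2\ge v(\boldsymbol s)/4$. The current profile is independent of the current arm. Theorem 4 thus gives
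$$\mathrm ER^i(S)=p\,\mathrm ER^i(T)\ge\widetilde\Omega\big(dpr^i\sqrt T\big)\ge\widetilde\Omega\Big(d\sqrt{pTv(\boldsymbol s)}\Big).$$
Finally, $pTv(\boldsymbol s)\ge Tv(\boldsymbol s)^2/4\ge T(s^i)^4/4\ge d^2/4$. □

**Proof of Proposition 2.** Given the profile $s\mathbf 1$, use the joint density
$$(1-s^2)U_{s/2}^{\otimes m}(\boldsymbol y)+\big(s^2+4z\operatorname{sgn}y^i\big)U_{1/2}^{\otimes m}(\boldsymbol y).$$
Its marginals are $F_{s,z}$ and $F_{s,0}$, which satisfy the required conditions. It is invariant under changing the sign of any $y^j$ with $j\ne i$, so its coordinates are uncorrelated. After averaging over $\pi$, the same $\chi^2$ calculation applies with $J=1/\mathrm E_\pi s^2\ge1$. Lemma 6 gives the claim. □
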